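\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newenvironment{hyp}[2]
  {\par\medskip\noindent\textbf{Assumption #1} (#2)\ \itshape}{\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Proof of Identification in\\ Fuzzy Differences-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differences-in-differences (DID) design is fuzzy when the treatment rate rises
more in one group than in the other, without the groups being fully treated or
untreated. For such designs, de Chaisemartin and D'Haultf\oe{}uille showed what the
Wald-DID ratio identifies, and gave two other ratios that identify the effect of the
treatment on switchers. We give a short, self-contained proof of these results under
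the original assumptions. It rests on one identity, which compares the observed
outcome with the outcome a unit would have had if it had kept its initial treatment.
The three theorems are three ways of evaluating the same term of this identity.
Average and quantile effects are obtained together, no structural function is
inverted, and the argument carries over to ordered treatments.
\end{abstract}

\section{Introduction}

Differences-in-differences (DID) measures the effect of a treatment by comparing how
an outcome evolves in two groups, only one of which becomes treated. In a fuzzy
design, each group may contain treated and untreated units at each date, and the
groups are distinguished by how much their treatment rate moves.

\medskip
\citet{CD18}, hereafter CD, established what such a design reveals about
``switchers'', the units whose treatment changes between the two dates. Their main
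identification result has three parts, Theorems 2.1 to 2.3 of their
paper.\footnote{Theorem numbers and comments on CD's proofs refer to the February
2017 version of arXiv:1510.01757. We keep the numbering of its assumptions.}
The first writes the Wald-DID ratio as a linear combination of the local average
treatment effects (LATEs) of the switchers of the two groups. The other two show
that, if the treatment rate of the control group is stable, a time-corrected ratio
(Wald-TC) and a changes-in-changes ratio (Wald-CIC) identify the LATE of treatment
group switchers. The changes-in-changes model also identifies their quantile
treatment effects.

\medskip
Our contribution is a simpler proof of all three parts. We organize it around the
\emph{status quo outcome} $Y^*$, the outcome a unit would have under its period 0
treatment. It differs from the observed outcome only for switchers in period 1, so
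the gap between the two measures the effect on switchers. Each of CD's sets of
assumptions is then a statement about the evolution of $Y^*$, a variable in which
nobody switches. The original proofs split each group according to a latent index,
distinguish cases according to the direction in which the control group moves, and,
for the Wald-CIC, invert the structural functions and track their supports. None of
these steps is needed.

\medskip
We also show that the same identity covers ordered treatments, and that it yields the
formula from which CD derive their changes-in-changes bounds. We do not revisit the
bounds themselves, the case of many groups, or the asymptotic theory.

\medskip
The theorems below are CD's, and the ingredients of our proof have precedents. The
factorization behind our identity is that of \citet{IA94}. Its use for distributions
follows \citet{IR97} and \citet{Abadie02}, and its ordered version follows
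\citet{AI95}. CD describe the status quo counterfactual in words when they explain
the Wald-TC, and we take its name from their later work on dynamic effects
\citep{CD20}. Similar accounting is applied to the Wald-DID, under other assumptions,
by \citet{Ye23}, \citet{Miyaji24} and \citet{Picchetti26}. The fact that a
quantile-quantile transform reproduces the structural time trend is due to
\citet{AI06}, and \citet{TGR24} interpret it through optimal transport. Our proof of
this fact makes exact the matching argument that CD offer as intuition. What we add
is the reduction of the three theorems to a single lemma, and the short proof that
results. None of the cited results is used as an input.

\medskip
Section 2 states the lemma and the three theorems, and compares the two proofs.
Section 3 gives the extensions, and Section 4 concludes. All proofs are in the
appendix.

\section{Identification}

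\subsection{Framework}

Let $D\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and
$Y=Y(D)$ the observed outcome. The group is $G\in\{0,1\}$, with $G=0$ for the control
group, and the period is $T\in\{0,1\}$. We write $P_{gt}$ and $E_{gt}$ for
probability and expectation given $\{G=g,T=t\}$, an event of positive probability.
Let
\[
p_{d|gt}=P_{gt}(D=d),\qquad \pi_g=E_{g1}(D)-E_{g0}(D).
\]
The cell $(d,g,t)$ is the event $\{D=d,G=g,T=t\}$, and $F_{dgt}$ is the cumulative
distribution function (cdf) of $Y$ in that cell. For a cdf $F$, let
$F^{-1}(q)=\inf\{x\in\R:F(x)\ge q\}$. The expectations that appear in an assumption,
a parameter or an estimand are understood to be finite. A restriction conditional on
a null event is void, and a term with weight zero is dropped.

\begin{hyp}{1}{Participation}
$D=1\{V\ge v_{GT}\}$ for constants $v_{gt}$, and $V\indep T\mid G$.
\end{hyp}
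\begin{hyp}{2}{First stage}
$\pi_1>0$ and $\pi_1>\pi_0$.
\end{hyp}

Let $D(t)=1\{V\ge v_{Gt}\}$, so that $D=D(T)$. The switchers of group $g$ are
$S_g=\{D(0)\ne D(1),\,G=g\}$. Assumptions 1 and 2 force $v_{11}<v_{10}$, so the units
in $S_1$ move into treatment. Let $F_{Y(d)|S_g}$ be the cdf of $Y(d)$ given $S_g$ and
$T=1$, and let
\[
\Delta_g=E_{g1}\big(Y(1)-Y(0)\mid S_g\big),\qquad
\tau_q=F^{-1}_{Y(1)|S_1}(q)-F^{-1}_{Y(0)|S_1}(q),\quad q\in(0,1).
\]
The parameters of interest are $\Delta_1$ and $\tau_q$. CD write $\Delta$ and
$\Delta'$ for $\Delta_1$ and $\Delta_0$.

\medskip
We define the status quo treatment and outcome by
\[
D^*=D(0),\qquad Y^*=Y(D^*).
\]

\begin{lem}\label{lem}
Under Assumption 1, the following hold for each group $g$.
\begin{enumerate}
\item $(Y^*,D^*)=(Y,D)$ when $T=0$, and $P_{gt}(D^*=d)=p_{d|g0}$ for $t=0,1$.
\item $P_{g1}(S_g)=|\pi_g|$ and, for every $f$ such that either side exists,
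\[
E_{g1}\big[f(Y,D)-f(Y^*,D^*)\big]
=\pi_g\,E_{g1}\big[f(Y(1),1)-f(Y(0),0)\mid S_g\big].
\]
\end{enumerate}
\end{lem}

We use two choices of $f$. With $f(Y,D)=Y$ and $f(Y,D)=1\{Y\le y,D=d\}$, the lemma
reads
\begin{align}
E_{g1}(Y)-E_{g1}(Y^*)&=\pi_g\Delta_g, \label{eq:mean}\\
P_{g1}(Y\le y,D=d)-P_{g1}(Y^*\le y,D^*=d)
 &=(p_{d|g1}-p_{d|g0})\,F_{Y(d)|S_g}(y), \label{eq:cdf}
\end{align}
where we used $p_{d|g1}-p_{d|g0}=(2d-1)\pi_g$. The only unobserved term on each
left-hand side is the one involving $Y^*$. The next three subsections give three ways
of evaluating it.

\subsection{The Wald-DID estimand}

For a random variable $R$, let $DID_R=E_{11}(R)-E_{10}(R)-E_{01}(R)+E_{00}(R)$. Then
$DID_D=\pi_1-\pi_0$. Define $W_{DID}=DID_Y/DID_D$ and $\alpha=\pi_1/(\pi_1-\pi_0)$.

\begin{hyp}{3}{Common trends}
$DID_{Y(0)}=0$.
\end{hyp}
\begin{hyp}{4}{Equal effects over time}
For all $g$ and $d$, $E_{gt}(Y(d)-Y(0)\mid D^*=d)$ is the same for $t=0$ and $t=1$.
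\end{hyp}
\begin{hyp}{5}{Equal effects across groups}
$\Delta_1=\Delta_0$.
\end{hyp}
\begin{hyp}{6}{Stable control group}
$0<p_{1|00}=p_{1|01}<1$.
\end{hyp}

To measure departures from Assumption 4, let $A_{gt}=E_{gt}(Y(1)-Y(0)\mid D^*=1)$ and
\[
B=p_{1|10}(A_{11}-A_{10})-p_{1|00}(A_{01}-A_{00}).
\]

\begin{thm}\label{thm:DID}
Under Assumptions 1--3,
\[
W_{DID}=\alpha\Delta_1+(1-\alpha)\Delta_0+B/DID_D .
\]
\begin{enumerate}
\item If Assumption 4 also holds, $W_{DID}=\alpha\Delta_1+(1-\alpha)\Delta_0$.
\item If in addition Assumption 5 or 6 holds, $W_{DID}=\Delta_1$.
\end{enumerate}
\end{thm}

Points 1 and 2 are CD's Theorem 2.1. Under Assumption 6, the display is their formula
for the bias when Assumption 4 fails. The role of Assumptions 3 and 4 is to give
$DID_{Y^*}=0$: the status quo outcome has the same trend in both groups, so only
switchers contribute to $DID_Y$.

\subsection{The Wald-TC estimand}

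Let $\delta_d=E_{01}(Y\mid D=d)-E_{00}(Y\mid D=d)$, and
\[
W_{TC}=\frac{E_{11}(Y)-E_{10}(Y+\delta_D)}{\pi_1}.
\]

\begin{hyp}{3$'$}{Common trends given the initial treatment}
For all $d$, the difference
$E_{g1}(Y(d)\mid D^*=d)-E_{g0}(Y(d)\mid D^*=d)$ is the same for $g=0$ and $g=1$.
\end{hyp}

\begin{thm}\label{thm:TC}
Under Assumptions 1, 2, 3$'$ and 6, $W_{TC}=\Delta_1$.
\end{thm}

A stable control group has no switchers, so its status quo outcome is observed at
both dates. Assumption 3$'$ transfers its trends to the treatment group, and the term
subtracted in $W_{TC}$ is $E_{11}(Y^*)$.

\subsection{The changes-in-changes estimands}

\begin{hyp}{7}{Monotone model}
For all $d$, $Y(d)=h_d(U_d,T)$ with $U_d$ real and $U_d\indep T\mid G,D^*$. The map
$u\mapsto h_d(u,t)$ is strictly increasing whenever $P(D=d,T=t)>0$.
\end{hyp}
\begin{hyp}{8}{Support and continuity}
The support of $Y$ is a closed interval $I$, possibly unbounded. In every cell of
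positive probability, $Y$ has support $I$, and $F_{dgt}$ is continuous on $\R$ and
strictly increasing on $I$.
\end{hyp}

Let $Q_d=F_{d01}^{-1}\circ F_{d00}$, and
\begin{align*}
W_{CIC}&=\frac{E_{11}(Y)-E_{10}(Q_D(Y))}{\pi_1},\\
F_{CIC,d}(y)&=\frac{P_{11}(Y\le y,D=d)-P_{10}(Q_D(Y)\le y,D=d)}{p_{d|11}-p_{d|10}}.
\end{align*}

\begin{thm}\label{thm:CIC}
Under Assumptions 1, 2 and 6--8, $W_{CIC}=\Delta_1$ and $F_{CIC,d}=F_{Y(d)|S_1}$ for
$d=0,1$. In particular, $F^{-1}_{CIC,1}(q)-F^{-1}_{CIC,0}(q)=\tau_q$.
\end{thm}

Here the whole status quo distribution is recovered. Among control units with
treatment $d$, the values $h_d(u,0)$ and $h_d(u,1)$ have the same rank at their
respective dates, so $Q_d$ sends the first to the second. Applying $Q_D$ to the
treatment group in period 0 therefore reproduces the law of its status quo outcome in
period 1.

\subsection{Comparison with the original proofs}

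For Theorems \ref{thm:DID} and \ref{thm:TC}, the gain is one of economy. CD expand
mean outcomes over intervals of $V$, and for Theorem \ref{thm:DID} they treat
separately the cases $\pi_0\ge0$ and $\pi_0<0$. Equation \eqref{eq:mean} replaces
these expansions, because $\pi_g$ carries the sign.

\medskip
The gain is larger for Theorem \ref{thm:CIC}. CD's proof has four steps. It first
writes an unobserved cdf of the treatment group as a mixture, and solves for the
switchers' component. It then expresses that cdf by inverting $h_d$ and the
conditional cdfs of $U_d$, which requires a chain of equalities between supports.
Next, it derives a mixture formula for the control group, in two cases; this step is
there for their later bounds. Finally, it integrates the resulting cdfs to obtain the
LATE.

\medskip
In our proof, the first and third steps are Equation \eqref{eq:cdf} for $g=1$ and
$g=0$, and the fourth is replaced by Equation \eqref{eq:mean}. For the second, we
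evaluate two observed cdfs at $h_d(u,0)$ and $h_d(u,1)$. The only function we invert
is $F_{d01}$, whose inverse is part of the estimand. As a result, we never have to ask
whether $h_d$ is continuous or onto, or what the support of an unobserved variable
is.

\section{Extensions}

\subsection{Ordered treatment}

Let $D$ now take values in $\{0,\dots,\overline d\}$. The definitions of $Y^*$, $D^*$,
$\pi_g$ and the three ratios are unchanged, as are Assumptions 2--4, 3$'$, 7 and 8.
For $W_{TC}$ and $W_{CIC}$ to be defined, we need $p_{d|00}>0$ whenever $p_{d|10}>0$.

\begin{hyp}{1$'$}{Ordered participation}
$D=D(T)$, where $D(t)=\sum_{k=1}^{\overline d}1\{V\ge v^k_{Gt}\}$,
$v^1_{gt}<\dots<v^{\overline d}_{gt}$, and $V\indep T\mid G$.
\end{hyp}

Let $\pi_{gk}=P_{g1}(D\ge k)-P_{g0}(D\ge k)$. Let $C_k$ be the event that exactly one
of $D(0)$ and $D(1)$ is at least $k$, and let
\[
\overline\Delta=\sum_{k=1}^{\overline d}\frac{\pi_{1k}}{\pi_1}\,
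E_{11}\big(Y(k)-Y(k-1)\mid C_k\big).
\]

\begin{thm}\label{thm:ordered}
Suppose that Assumptions 1$'$ and 2 hold and that $p_{d|01}=p_{d|00}$ for all $d$.
Then $W_{DID}=\overline\Delta$ under Assumptions 3--4, $W_{TC}=\overline\Delta$ under
Assumption 3$'$, and $W_{CIC}=\overline\Delta$ under Assumptions 7--8.
\end{thm}

If $\pi_{1k}>0$, then $C_k$ coincides with $\{D(0)<k\le D(1)\}$ in the treatment
group. When all the $\pi_{1k}$ are nonnegative, the statement is thus CD's Theorem
3.2. They also mention the version with signed weights.

\subsection{A control group that is not stable}

We return to a binary treatment. CD's proof of Theorem \ref{thm:CIC} has a
by-product: a formula that holds without Assumption 6, and on which their
changes-in-changes bounds are built. Our approach gives it too. Let
$\lambda_d=p_{d|01}/p_{d|00}$ and $H_d=F_{d10}\circ F_{d00}^{-1}$, with the convention
that a cdf equals 0 at $-\infty$ and 1 at $+\infty$.

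\begin{thm}\label{thm:unstable}
Suppose that Assumptions 1, 2, 7 and 8 hold and that $0<p_{1|0t}<1$ for $t=0,1$. Then,
for $d=0,1$,
\[
F_{Y(d)|S_1}=\frac{p_{d|11}F_{d11}-p_{d|10}\,
H_d\circ\big(\lambda_dF_{d01}+(1-\lambda_d)F_{Y(d)|S_0}\big)}{p_{d|11}-p_{d|10}}.
\]
\end{thm}

The argument of $H_d$ is the period 1 cdf of $Y^*$ among control units with $D^*=d$.
When the control group has switchers, it involves the unobserved $F_{Y(d)|S_0}$, which
is why CD turn to bounds.

\section{Conclusion}

In a fuzzy DID design, the effect on switchers is the gap between the observed and
the status quo outcomes, divided by the change in the treatment rate. The Wald-DID,
Wald-TC and Wald-CIC differ only in how they account for the status quo: by a common
trend, by a common trend for each initial treatment, or by a common monotone
transform for each initial treatment. Any other assumption that identifies the period
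1 mean or law of $(Y^*,D^*)$ in the treatment group can be inserted in Equations
\eqref{eq:mean} and \eqref{eq:cdf} in the same way.

\appendix
\section*{Main proofs}

\subsection*{Lemma \ref{lem}}

Point 1 holds because $D=D(0)$ when $T=0$, and $V\indep T\mid G$.

\medskip
For point 2, work under $P_{g1}$. Then $D-D^*=D(1)-D(0)=s\,1_{S_g}$, where the
constant $s$ is $1$ if $v_{g1}\le v_{g0}$ and $-1$ otherwise. By point 1, this
variable has mean $\pi_g$, so $s\,P_{g1}(S_g)=\pi_g$. Since $D$ and $D^*$ are binary,
\[
f(Y,D)-f(Y^*,D^*)=(D-D^*)\big[f(Y(1),1)-f(Y(0),0)\big].
\]
Taking expectations gives the result. \hfill$\Box$

\subsection*{Theorem \ref{thm:DID}}

We have $Y^*=Y(0)+D^*(Y(1)-Y(0))$, so point 1 of the lemma gives
$E_{gt}(Y^*)=E_{gt}(Y(0))+p_{1|g0}A_{gt}$. Hence $DID_{Y^*}=B$ by Assumption 3. As
$Y=Y^*$ in period 0, Equation \eqref{eq:mean} yields
\[
DID_Y=\pi_1\Delta_1-\pi_0\Delta_0+B.
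\]
Dividing by $DID_D=\pi_1-\pi_0$ proves the formula. Assumption 4 gives $B=0$,
Assumption 5 gives $\Delta_0=\Delta_1$, and Assumption 6 gives $\alpha=1$.
\hfill$\Box$

\subsection*{Theorem \ref{thm:TC}}

Assumption 6 gives $\pi_0=0$, so by the lemma
\begin{equation}\label{eq:control}
(Y^*,D^*)=(Y,D)\quad\text{almost surely in the control group, at both dates.}
\end{equation}
Thus $\delta_d$ is the difference appearing in Assumption 3$'$ for $g=0$. That
assumption then says that, whenever $p_{d|10}>0$,
\[
E_{11}(Y^*\mid D^*=d)=E_{10}(Y+\delta_D\mid D=d).
\]
Averaging with the weights $P_{11}(D^*=d)=p_{d|10}$ gives
$E_{11}(Y^*)=E_{10}(Y+\delta_D)$, and Equation \eqref{eq:mean} concludes.
\hfill$\Box$

\subsection*{Theorem \ref{thm:CIC}}

Fix $d$ with $p_{d|10}>0$. By Assumption 6, the cells $(d,0,0)$ and $(d,0,1)$ have
positive probability and \eqref{eq:control} holds. Assumption 7 then gives, for all
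$u$ and for $t=0,1$,
\[
F_{d0t}\big(h_d(u,t)\big)=P_{0t}(U_d\le u\mid D^*=d)=P(U_d\le u\mid G=0,D^*=d).
\]
The right-hand side does not involve $t$. In the cell $(d,1,0)$, where
$Y=h_d(U_d,0)$, we therefore have
\[
F_{d00}(Y)=F_{d01}\big(h_d(U_d,1)\big).
\]
By Assumption 8, $Y$ lies almost surely in the interior of $I$, so this number is in
$(0,1)$. By the same assumption, $F_{d01}$ takes each value $q\in(0,1)$ only at the
point $F^{-1}_{d01}(q)$. Hence
\[
Q_d(Y)=h_d(U_d,1)\quad\text{almost surely in the cell }(d,1,0).
\]
Given $G=1$ and $D^*=d$, the variable $h_d(U_d,1)$ has the same law at both dates, by
Assumption 7. It equals $Q_d(Y)$ in period 0 and $Y^*$ in period 1. Since
$P_{11}(D^*=d)=p_{d|10}$ for every $d$, it follows that
\begin{equation}\label{eq:law}
(Q_D(Y),D)\text{ under }P_{10}\ \text{ has the same law as }\ (Y^*,D^*)
\text{ under }P_{11}.
\end{equation}
Inserting \eqref{eq:law} in \eqref{eq:mean} gives $W_{CIC}=\Delta_1$. Inserting it in
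\eqref{eq:cdf} gives $F_{CIC,d}=F_{Y(d)|S_1}$ for $d=0,1$. \hfill$\Box$

\section*{Proofs of the extensions}

\subsection*{Theorem \ref{thm:ordered}}

Point 1 of the lemma is unchanged. In period 1,
\[
Y-Y^*=\sum_{k=1}^{\overline d}
\big(1\{D(1)\ge k\}-1\{D(0)\ge k\}\big)\big(Y(k)-Y(k-1)\big).
\]
Because $1\{D(t)\ge k\}=1\{V\ge v^k_{Gt}\}$, the first factor of the $k$th term is,
under $P_{g1}$, a constant sign times $1_{C_k}$, and its mean is $\pi_{gk}$. For
$g=1$, this gives $E_{11}(Y)-E_{11}(Y^*)=\pi_1\overline\Delta$, which replaces
\eqref{eq:mean}. For $g=0$, every $\pi_{0k}$ is zero, so every $C_k$ is null and
\eqref{eq:control} holds.

\medskip
The proofs of $E_{11}(Y^*)=E_{10}(Y+\delta_D)$ and of \eqref{eq:law} used
\eqref{eq:control} and treated one value $d$ at a time, so they apply as written. This
settles $W_{TC}$ and $W_{CIC}$. Finally,
\[
E_{gt}(Y^*)=E_{gt}(Y(0))+\sum_{d}p_{d|g0}\,E_{gt}\big(Y(d)-Y(0)\mid D^*=d\big),
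\]
so Assumptions 3 and 4 give $DID_{Y^*}=0$. Then $DID_Y=\pi_1\overline\Delta$, while
$DID_D=\pi_1$. \hfill$\Box$

\subsection*{Theorem \ref{thm:unstable}}

If $p_{d|10}=0$, the claim is Equation \eqref{eq:cdf} for $g=1$. Otherwise, let
$F^*_g(y)=P_{g1}(Y^*\le y\mid D^*=d)$. Equation \eqref{eq:cdf} for the two groups
reads
\[
F_0^*=\lambda_dF_{d01}+(1-\lambda_d)F_{Y(d)|S_0},\qquad
(p_{d|11}-p_{d|10})F_{Y(d)|S_1}=p_{d|11}F_{d11}-p_{d|10}F_1^*.
\]
It remains to show that $F_1^*=H_d\circ F_0^*$.

\medskip
Let $\Phi_g$ be the cdf of $U_d$ given $G=g$ and $D^*=d$. By Assumption 7,
$\Phi_g(u)=F_{dg0}(h_d(u,0))$. By Assumption 8, $F_{d00}$ is one-to-one on the
interior of $I$, and outside it $F_{d00}$ and $F_{d10}$ are both 0 or both 1. As
$H_d(0)=0$ and $H_d(1)=1$, we get $F_{d10}=H_d\circ F_{d00}$. Hence
$\Phi_1=H_d\circ\Phi_0$ on $[-\infty,+\infty]$.

\medskip
Now fix $y$. The set $\{u:h_d(u,1)\le y\}$ is an interval with endpoints $-\infty$
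and some $u_y\in[-\infty,+\infty]$ that does not depend on $g$. Moreover $\Phi_g$ has
no atom, since an atom would produce one in $F_{dg0}$. Therefore
$F_g^*(y)=\Phi_g(u_y)$ for both groups, and $F_1^*(y)=H_d(F_0^*(y))$. \hfill$\Box$

\end{document}
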